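\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\greedy}{\mathtt{Greedy}}

\title{A Short Proof of the Greedy Regret Bounds for\\ Combinatorial Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling for combinatorial semi-bandits is often run with a greedy oracle, because exact optimization is intractable. Kong, Yang, Chen and Li (2021) bounded the greedy regret of this algorithm by $O(\log T/\Delta^2)$. Their proof combines two concentration inequalities, a stopping-time analysis and an imported estimate for inverse Beta probabilities. We give a shorter proof that imports none of these. The only estimate on the Beta distribution comes from the Cauchy--Schwarz inequality and the mean of a likelihood ratio, and the oracle enters through two deterministic observations. We obtain the complete finite-time inequality, and the additive cost of a greedy unit with $d$ arms falls from order $\varepsilon^{-4d-2}$ to order $\varepsilon^{-d-2}$. We also derive the accompanying lower bound in a few lines.
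\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, a learner repeatedly plays a set of arms and sees the outcome of each one. Thompson sampling \citep{thompson} adapts readily to this problem. The learner draws a mean vector from its posterior and asks an offline oracle what to play for that vector. The result is called combinatorial Thompson sampling (CTS).

CTS has logarithmic regret with an exact oracle, but some approximation oracles make its regret linear \citep{wang}. The greedy oracle, which is the usual choice for submodular rewards \citep{nemhauser}, was analyzed by \citet{kong}. They gave an $O(\log T/\Delta^2)$ bound on the regret against the greedy solution, where $\Delta$ is the smallest margin in a greedy step. They also gave an instance with a lower bound of that order.

The difficulty in the upper bound is that a good unit of arms can look bad after unlucky observations and then wait a long time to be played again. The wait is governed by $1/p$, where $p$ is the posterior probability of drawing an accurate sample. \citet{kong} divide time at stopping times, compare each piece with a geometric variable, and quote a bound of \citet{perrault20} on the expected supremum of $1/p$.

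In this paper, we reprove their theorem from first principles. We write the odds $1/p-1$ as a ratio of integrals of the likelihood $L$. Cauchy--Schwarz reduces its mean to $\E[L(x)/L(y)]$, and for $n$ Bernoulli observations with mean $u$,
\begin{equation}\label{eq:lr}
\E\,\frac{L(x)}{L(y)}
=\Big(u\,\frac{x}{y}+(1-u)\,\frac{1-x}{1-y}\Big)^n
=\Big(1-\frac{(x-y)(y-u)}{y(1-y)}\Big)^n .
\end{equation}
This decays exponentially when $y$ lies between $u$ and $x$. The one resulting estimate controls both the wait for good units and the exploration of bad ones. Empirical means, confidence intervals, stopping times and suprema over time all disappear from the proof.

\section{Related Work}

The two theorems, the model and the hard instance are due to \citet{kong}, as is the idea of comparing the sampled and true greedy runs step by step. Greedy regret comes from \citet{lin}. Later, \citet{perrault22} proved an $O(\log T/\Delta)$ bound for a class of oracles that includes greedy submodular maximization. That result concerns the weaker approximation regret and does not bound greedy regret. \citet{zhang} and \citet{huang} study Gaussian sampling with linear rewards. We know of no other proof of the upper bound of \citet{kong}.

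Our accounting follows \citet{agrawal}. They bound the probability of a mistake by the odds $1/p-1$ times the probability of playing the best arm, and then sum over the plays of that arm. General versions, which also cut posterior probabilities at $1/T$, appear in \citet{kveton} and \citet[Chapter~36]{lattimore}. Resampling a block of coordinates into a box around the true means is taken from \citet{wang}.

To bound the mean odds, \citet{agrawal} split a binomial sum into four ranges and use sharp estimates of partial binomial sums. \citet{wang} and \citet{perrault20} give versions for several arms. Lemma~\ref{lem:post} replaces these estimates. Its first step, restricting the posterior normalizer to a small set, is standard in Bayesian asymptotics \citep{ghosal} and has been used for Thompson sampling \citep{korda,jaiswal}. Means of likelihood ratios also underlie the observation of \citet{liu} that the inverse posterior mass of the true model is a martingale. We have not seen \eqref{eq:lr} used to bound the mean odds.

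\section{Setting}

The base arms $[m]$ are partitioned into a family $\cU$ of \emph{units}. For a set $S$ of units, $\cup S$ denotes the set of their arms. In round $t$ the learner plays a set $S_t$ of $K$ units and observes $X_{t,i}\in[0,1]$ for $i\in\cup S_t$. Outcomes are independent across arms and rounds, and those of arm $i$ have a fixed law with mean $\mu_i$. The expected reward is $r(S_t,\mu)$ for a known function $r$, which is also defined on sets of fewer than $K$ units.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
For some $B>0$, all sets $S$ of at most $K$ units and all $\theta,\theta'\in[0,1]^m$ satisfy
$|r(S,\theta)-r(S,\theta')|\le B\sum_{i\in\cup S}|\theta_i-\theta'_i|$.
\end{assumption}

On input $\theta$, the oracle $\greedy$ starts from $S=\emptyset$ and, $K$ times, adds a unit $s\notin S$ that maximizes $r(S\cup\{s\},\theta)$. Ties are broken by a fixed order on $\cU$. As in \citet{kong}, every step has a unique maximizer when the input is $\mu$. Call these maximizers $g_1,\dots,g_K$, and put $G_k=\{g_1,\dots,g_k\}$, $G_0=\emptyset$ and $M=|{\cup G_K}|$. The \emph{greedy regret} is
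\[
R_g(T)=\E\sum_{t=1}^T\Delta_{S_t},\qquad \Delta_S=\max\{r(G_K,\mu)-r(S,\mu),\,0\}.
\]

\paragraph{An example: probabilistic maximum coverage (PMC)}
Here the arms are the edges $(u,v)$ of a bipartite graph, and the edges at a left vertex $u$ form a unit. The reward is $r(S,\theta)=\sum_v\big(1-\prod_{u\in S}(1-\theta_{(u,v)})\big)$, where absent edges have weight zero.

\section{Algorithm}

The upper bound concerns Algorithm~\ref{alg:cts}.

\begin{algorithm}[h]
\caption{CTS with Beta priors and the $\greedy$ oracle}\label{alg:cts}
\begin{algorithmic}[1]
\STATE Set $a_i=b_i=1$ for every arm $i$.
\FOR{$t=1,2,\dots$}
\STATE Draw $\theta_{t,i}\sim\mathrm{Beta}(a_i,b_i)$ independently for all $i$, and play $S_t=\greedy(\theta_t)$.
\STATE For each $i\in\cup S_t$, draw a bit $Y\sim\mathrm{Bernoulli}(X_{t,i})$, then add $Y$ to $a_i$ and $1-Y$ to $b_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

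The lower bound of \citet{kong} concerns the Gaussian version. Before round $1$, it plays for each unit one action containing that unit. After that, an arm with $n$ observations is sampled from the normal law whose mean is their average and whose variance is $1/n$. For both versions we write $N_{t,s}=\sum_{\tau=1}^{t-1}\one{s\in S_\tau}$.

\section{Lower Bound}

\begin{definition}[Gaps]
For $s\notin G_k$, let $\Delta_{s,k}=r(G_k,\mu)-r(G_{k-1}\cup\{s\},\mu)>0$. Let $\Delta_s^{\max}$ be the largest $\Delta_S$ among actions containing $s$, and let $\Delta_{\max}$ be the largest among all actions.
\end{definition}

Table~\ref{tab} gives the PMC instance of \citet{kong}. It has $K=2$ and $0<\Delta\le0.04$, and every outcome equals its mean.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Unit $s$ & $u_1$ & $u_2$ & $u_3$ & $u_4$\\
\midrule
Edge to $v_1$ & $0.49$ & $0.2$ & $0.3$ & none\\
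Edge to $v_2$ & none & $0.3$ & $0.2-\Delta$ & $0.48$\\
$r(\{s\},\mu)$ & $0.49$ & $0.5$ & $0.5-\Delta$ & $0.48$\\
\bottomrule
\end{tabular}
\caption{The hard instance.}\label{tab}
\end{table}

The oracle takes $g_1=u_2$ and $g_2=u_1$, for a reward of $0.892$. Pairing $u_3$ with $u_1$, $u_2$ or $u_4$ gives $0.843-\Delta$, $0.88-0.7\Delta$ or $0.884-0.52\Delta$. So each play of $u_3$ costs at least $0.008$, however small $\Delta_{u_3,1}=\Delta$ is.

\begin{theorem}[Lower bound]\label{thm:lower}
On this instance, Gaussian CTS with the $\greedy$ oracle satisfies, for all $T\ge1$ and $s\ne u_2$,
\[
\E N_{T+1,s}\ \ge\ \min\Big\{\frac{\log T}{2\Delta_{s,1}^2},\ \frac{\sqrt T}{25}\Big\}.
\]
Hence, for all large $T$, we have $\E N_{T+1,s}\ge \log T/(2\Delta_{s,1}^2)$ and $R_g(T)\ge 0.004\log T/\Delta^2$.
\end{theorem}

This is Theorem~1 of \citet{kong} with explicit constants. The proof, in Appendix~\ref{app:lower}, uses the same event as theirs and replaces their case analysis by Jensen's inequality.

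\section{Upper Bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\varepsilon>0$ satisfy $\Delta_{s,k}>2BM\varepsilon$ for all $k\in[K]$ and $s\notin G_k$. For every $T\ge1$, Algorithm~\ref{alg:cts} has
\begin{align*}
R_g(T)\le{}&\sum_{s\ne g_1}\max_{k:\,s\notin G_k}
\frac{6B^2|s|^2\Delta_s^{\max}\log T}{(\Delta_{s,k}-BM\varepsilon)^2}\\
&+\one{\varepsilon<2}\sum_{k=1}^K\frac{96}{\varepsilon^2}\Big(\frac{8}{\varepsilon}\Big)^{|g_k|}\Delta_{\max}
+4m\Delta_{\max}.
\end{align*}
\end{theorem}

Section~\ref{sec:sketch} outlines the argument, and Appendix~\ref{app:upper} gives it in full.

\subsection{Discussions}

\paragraph{Comparison with the original statement}
Under the same condition on $\varepsilon$, Theorem~2 of \citet{kong} bounds $R_g(T)$ by
\[
\sum_{s\ne g_1}\max_{k:\,s\notin G_k}
\frac{6B^2|s|^2\Delta_s^{\max}\log T}{(\Delta_{s,k}-2BM\varepsilon)^2}
+\bigg(\sum_{k=1}^K\frac{C}{\varepsilon^2}\Big(\frac{C'}{\varepsilon^4}\Big)^{|g_k|}
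+M\Big(2+\frac8{\varepsilon^2}\Big)+4m\bigg)\Delta_{\max}
\]
for universal constants $C$ and $C'$. Since $8/\varepsilon\le64/\varepsilon^4$ for $\varepsilon<2$, Theorem~\ref{thm:upper} implies this term by term, with $C=96$ and $C'=64$.

\paragraph{Comparison with the original proof}
Besides its own three lemmas, the original proof uses Hoeffding's inequality, a Beta tail bound from \citet{wang}, and Lemma~5 of \citet{perrault20}. Our Lemma~\ref{lem:post} does the work of all three imported results. It is needed only at a fixed sample size, because the arms of a unit share one counter and each value of the counter is charged once.

\paragraph{Plays with an inaccurate sample}
Lemma~3 of \citet{kong} counts the plays of $g_k$ in which its sample is inaccurate. Its proof applies a tail bound for a fixed round to the round in which the unit is next played. That round depends on the sample, so the step needs further justification. For instance, the inferior arm of a two-armed bandit is eventually played almost only when its sample is inaccurate. We do not use that lemma. These plays are covered by our Lemma~\ref{lem:round}, and they are the only reason for its second half.

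\subsection{Proof Sketch}\label{sec:sketch}

Call a unit \emph{accurate} if its sampled means are all within $\varepsilon/2$ of the truth. Call it \emph{far} if their total error is large enough to overturn a greedy step. A round can have regret only if a far unit is played or some $g_k$ is inaccurate.

By \eqref{eq:lr}, the probability that a unit is far decays exponentially with its number of plays. It reaches $1/T$ after $O(\log T)$ plays, which gives the leading term.

In the other rounds, let $g_k$ be the first inaccurate greedy unit. If it is not played, then making its sample accurate would cause it to be played. So these rounds can be charged to plays of $g_k$, at a price of $1+\rho$ per play, where $\rho$ is the odds against an accurate sample. Once far units are unlikely, accuracy of $g_1,\dots,g_k$ usually suffices for $g_k$ to be played, and the price improves to $2\rho$. By \eqref{eq:lr} again, the mean odds are summable over the plays of $g_k$. This gives the constant term.

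\section{Conclusion}

The upper bound of \citet{kong} follows, with a smaller additive term, from one likelihood-ratio computation and two properties of the oracle. We have not treated their extensions of it to Gaussian outcomes and to several greedy solutions. Since the oracle is used only through Lemma~\ref{lem:greedy}, it would be interesting to know which other approximation algorithms have those two properties.

\begin{thebibliography}{99}\small
\bibitem[Agrawal and Goyal(2013)]{agrawal}
S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. \emph{AISTATS}, 2013. arXiv:1209.3353.
\bibitem[Ghosal et~al.(2000)]{ghosal}
S.~Ghosal, J.~K. Ghosh and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28(2), 2000.
\bibitem[Huang et~al.(2026)]{huang}
Z.~Huang, B.~Hu and J.~Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277, 2026.
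\bibitem[Jaiswal et~al.(2023)]{jaiswal}
P.~Jaiswal, D.~Pati, A.~Bhattacharya and B.~K. Mallick. Generalized regret analysis of Thompson sampling using fractional posteriors. arXiv:2309.06349, 2023.
\bibitem[Kong et~al.(2021)]{kong}
F.~Kong, Y.~Yang, W.~Chen and S.~Li. The hardness analysis of Thompson sampling for combinatorial semi-bandits with greedy oracle. \emph{NeurIPS}, 2021. arXiv:2111.04295.
\bibitem[Korda et~al.(2013)]{korda}
N.~Korda, E.~Kaufmann and R.~Munos. Thompson sampling for 1-dimensional exponential family bandits. \emph{NeurIPS}, 2013.
\bibitem[Kveton et~al.(2019)]{kveton}
B.~Kveton, C.~Szepesv\'ari, S.~Vaswani, Z.~Wen, M.~Ghavamzadeh and T.~Lattimore. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. \emph{ICML}, 2019. arXiv:1811.05154.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
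\bibitem[Lin et~al.(2015)]{lin}
T.~Lin, J.~Li and W.~Chen. Stochastic online greedy learning with semi-bandit feedbacks. \emph{NeurIPS}, 2015.
\bibitem[Liu and Li(2016)]{liu}
C.-Y. Liu and L.~Li. On the prior sensitivity of Thompson sampling. \emph{ALT}, 2016. arXiv:1506.03378.
\bibitem[Nemhauser et~al.(1978)]{nemhauser}
G.~L. Nemhauser, L.~A. Wolsey and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14, 1978.
\bibitem[Perrault(2022)]{perrault22}
P.~Perrault. When combinatorial Thompson sampling meets approximation regret. \emph{NeurIPS}, 2022. arXiv:2302.11182.
\bibitem[Perrault et~al.(2020)]{perrault20}
P.~Perrault, E.~Boursier, V.~Perchet and M.~Valko. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. \emph{NeurIPS}, 2020. arXiv:2006.06613.
\bibitem[Thompson(1933)]{thompson}
W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.
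\bibitem[Wang and Chen(2018)]{wang}
S.~Wang and W.~Chen. Thompson sampling for combinatorial semi-bandits. \emph{ICML}, 2018. arXiv:1803.04623.
\bibitem[Zhang and Combes(2024)]{zhang}
R.~Zhang and R.~Combes. Thompson sampling for combinatorial bandits: Polynomial regret and mismatched sampling paradox. arXiv:2410.05441, 2024.
\end{thebibliography}

\appendix

\section{Notations}\label{app:notation}

These notations serve the proof of Theorem~\ref{thm:upper}. Put $\eta=\varepsilon/2$. For $s\ne g_1$, define
\begin{equation}\label{eq:delta}
\delta_s=\min_{k:\,s\notin G_k}\frac{\Delta_{s,k}-2BM\eta}{B|s|}\ >\ \frac{2M\eta}{|s|},
\end{equation}
where the inequality is the hypothesis on $\varepsilon$. Let $\theta_s$ be the restriction of $\theta\in[0,1]^m$ to $s$. A unit $s$ is \emph{accurate} if $\|\theta_s-\mu_s\|_\infty\le\eta$, and a unit $s\ne g_1$ is \emph{far} if $\|\theta_s-\mu_s\|_1\ge|s|\delta_s$. A greedy unit has $|s|\le M$, so by \eqref{eq:delta} it cannot be both. We use the following subsets of $[0,1]^m$, with $I_0=[0,1]^m$:
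\begin{gather*}
P_s=\{\theta: s\in\greedy(\theta)\},\qquad
F_s=\{\theta: s\text{ is far}\},\qquad
F=\bigcup_{s\ne g_1}(P_s\cap F_s),\\
I_k=\{\theta: g_1,\dots,g_k\text{ are accurate}\},\qquad
E_k=I_{k-1}\setminus(I_k\cup F).
\end{gather*}

Algorithm~\ref{alg:cts} uses the outcomes only through the bits $Y$. We may therefore draw in advance an independent sequence of i.i.d.\ $\mathrm{Bernoulli}(\mu_i)$ bits for each arm $i$, and reveal the next bit at each play of that arm. Let $\pi_t$ be the conditional law of $\theta_t$ given the past. It is a product measure.

Consider the posterior of a unit $s$ computed from the first $n$ bits of each of its arms. Under this posterior, let $p_s(n)>0$ be the probability that $s$ is accurate and $q_s(n)$ the probability that it is far. Let $\rho_s(n)=1/p_s(n)-1$. The values at $n=N_{t,s}$ are written $p_{t,s}$, $q_{t,s}$ and $\rho_{t,s}$. Finally, put
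\[
h_t=\sum_{s\ne g_1}\frac{4m}{|s|}\,q_{t,s}\,\pi_t(P_s).
\]
Sums over $t$ run from $1$ to $T$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For a standard normal $Z$ and $z\ge0$, the inequality $(z+w)^2/2\le z^2+w^2$ gives
\[
\mathbb P(Z>z)\ge\frac{e^{-z^2}}{\sqrt{2\pi}}\int_0^\infty e^{-w^2}dw\ge\frac13e^{-z^2}.
\]
Given the past, the four first-step scores $r(\{s\},\theta_t)=\sum_{i\in s}\theta_{t,i}$ are independent normal variables with means at most $1/2$. Fix $s\ne u_2$ and put $\gamma=\Delta_{s,1}\le0.04$. The score of $s$ has mean $1/2-\gamma$. Its variance is at least $1/(N_{t,s}+4)$, since initialization takes four plays.

The unit $s$ is played if its score is the only one above $1/2$. This has conditional probability at least $\frac18\cdot\frac13e^{-\gamma^2(N_{t,s}+4)}$. Put $\nu=\E N_{T+1,s}$, so that $\E N_{t,s}\le\nu$ for $t\le T$. Summing over $t$ and applying Jensen's inequality,
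\[
\nu\ge\frac T{24}e^{-\gamma^2(\nu+4)}\ge\frac T{25}e^{-\gamma^2\nu}.
\]
If $\nu<\log T/(2\gamma^2)$, this gives $\nu\ge\sqrt T/25$. The regret bound follows from $R_g(T)\ge0.008\,\E N_{T+1,u_3}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For $T\le4$ the term $4m\Delta_{\max}$ suffices, so assume $T\ge5$. We will use three times that
\begin{equation}\label{eq:split}
\min\{u,zv\}\le\min\{1,\lambda z\}\,u+v/\lambda\qquad(u,v,z\ge0,\ \lambda>0).
\end{equation}
Indeed, the first term on the right is $u$ if $\lambda z\ge1$, and otherwise $zv\le v/\lambda$.

A sample outside $F\cup E_1\cup\dots\cup E_K$ lies in $I_K\setminus F$, so it causes no regret by Lemma~\ref{lem:greedy}(a). Hence
\begin{equation}\label{eq:decomp}
R_g(T)\le\sum_{s\ne g_1}\Delta_s^{\max}\,\E\sum_t\pi_t(P_s\cap F_s)
+\Delta_{\max}\sum_{k=1}^K\E\sum_t\pi_t(E_k).
\end{equation}

\paragraph{The first term in \eqref{eq:decomp}.}
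We claim that
\begin{equation}\label{eq:first}
\E\sum_t\pi_t(P_s\cap F_s)\le2+\frac{6\log T}{\delta_s^2}.
\end{equation}
This is trivial if $\delta_s>1$, when $F_s$ is empty, or if $T\le6\delta_s^{-2}\log T$. Otherwise $16e/\delta_s^2\le 8eT/(3\log T)\le T^2$, because $T\log T\ge5\log5>8e/3$. By \eqref{eq:split},
\[
\pi_t(P_s\cap F_s)\le\min\{\pi_t(P_s),q_{t,s}\}\le\min\{1,Tq_{t,s}\}\,\pi_t(P_s)+1/T.
\]
By Lemmas~\ref{lem:post}(c) and~\ref{lem:count}, the expected sum is at most $2+2\delta_s^{-2}\log(16eT/\delta_s^2)\le2+2\delta_s^{-2}\log T^3$, as claimed.

\paragraph{The second term in \eqref{eq:decomp}.}
If $\varepsilon\ge2$, every unit is always accurate and this term is zero. So let $\eta<1$, and put $\lambda=(m/(M\eta))^4\ge1$. Units with $\delta_s>1$ contribute nothing to $h_t$. For the others, Lemmas~\ref{lem:post}(c) and~\ref{lem:count} and then \eqref{eq:delta} give
\[
\E\sum_th_t\le\sum_{s\ne g_1}\frac{4m}{|s|}\cdot\frac{48}{\delta_s^4}
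\le\frac{12m}{(M\eta)^4}\sum_{s}|s|^3\le12\lambda .
\]
Fix $k$, and put $g=g_k$ and $A=(4/\eta)^{|g|}\ge4$. Lemma~\ref{lem:round} and \eqref{eq:split} give
\[
\pi_t(E_k)\le2\rho_{t,g}\,\pi_t(P_g)+\min\{1,\lambda\rho_{t,g}\}\,\pi_t(P_g)+h_t/\lambda .
\]
Summing with Lemmas~\ref{lem:post}(b) and~\ref{lem:count}, we obtain
\begin{equation}\label{eq:second}
\E\sum_t\pi_t(E_k)\le\frac{6A}{\eta^2}+1+\frac2{\eta^2}\log(e\lambda A)+12
\le\frac{24A}{\eta^2}+\frac mM .
\end{equation}
The last step uses $13\le4A/\eta^2$, $\log(eA)\le A$ and
\[
\frac14\log\lambda=\log\frac{m\eta^2}{8M}+3\log\frac2\eta\le\frac{m\eta^2}{8M}+\frac{3A}2 .
\]

Now insert \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:decomp}. We have $24A/\eta^2=96\,\varepsilon^{-2}(8/\varepsilon)^{|g_k|}$. The terms $2$ and $m/M$ contribute at most $3m\Delta_{\max}$ in total, since $|\cU|\le m$ and $K\le M$. This proves the theorem. \qed

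\subsection{Technical Lemmas}

\begin{lemma}[The oracle]\label{lem:greedy}
\textup{(a)} If $\theta\in I_k\setminus F$, then $\greedy(\theta)$ begins with $g_1,\dots,g_k$.
\textup{(b)} If $\theta$ and $\theta'$ agree outside a unit $g$ and neither lies in $P_g$, then $\greedy(\theta)=\greedy(\theta')$.
\end{lemma}

\begin{proof}
(a) Suppose the run first deviates at step $j\le k$, where it takes $s\notin G_j$. Then $r(G_{j-1}\cup\{s\},\theta)\ge r(G_j,\theta)$. Applying Assumption~\ref{ass:lip} to both sides gives $\Delta_{s,j}\le2BM\eta+B\|\theta_s-\mu_s\|_1$. So $s$ is both far and played, contrary to $\theta\notin F$.

(b) By Assumption~\ref{ass:lip}, a set of units without $g$ has the same reward under $\theta$ and $\theta'$. At each step both runs take the best remaining unit other than $g$, so they agree by induction.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
For $g=g_k$ and every $t$,
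\[
\pi_t(E_k)\le2\rho_{t,g}\,\pi_t(P_g)+\min\{\pi_t(P_g),\ \rho_{t,g}h_t\}.
\]
\end{lemma}

\begin{proof}
Drop the index $t$, and write $p=p_{t,g}$ and $\rho=\rho_{t,g}$. It suffices to prove
\[
\pi(E_k)\le(1+\rho)\,\pi(P_g)\qquad\text{and}\qquad\pi(E_k)\le\rho\,\big(2\pi(P_g)+h\big).
\]

For the first bound, take $\theta\in E_k\setminus P_g$, and form $\theta'$ by replacing $\theta_g$ with any accurate value. Then $\theta'\in I_k$, and $I_k\subseteq P_g\cup F$ by Lemma~\ref{lem:greedy}(a). If $\theta'\notin P_g$, then by Lemma~\ref{lem:greedy}(b) both vectors give the same action, and they agree on its arms. Then $\theta\notin F$ forces $\theta'\notin F$, a contradiction. So $\theta'\in P_g$.

Now fix the coordinates outside $g$. If the section of $E_k\setminus P_g$ is nonempty, its mass is at most $1-p=\rho p$, and we have just shown that the section of $P_g$ has mass at least $p$. Integrating gives $\pi(E_k\setminus P_g)\le\rho\,\pi(P_g)$, and the first bound follows.

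For the second bound, independence gives $\pi(E_k)\le\pi(I_{k-1}\setminus I_k)=\rho\,\pi(I_k)$. Also $\pi(I_k\cap F_s)\le q_s\pi(I_k)$, because the two sets are independent if $s\notin G_k$ and disjoint if $s\in G_k$. Using $I_k\subseteq P_g\cup F$, and then \eqref{eq:split} with $\lambda=2m/|s|$,
\[
\pi(I_k)\le\pi(P_g)+\sum_{s\ne g_1}\min\{\pi(P_s),\,q_s\pi(I_k)\}
\le\pi(P_g)+\frac h2+\frac{\pi(I_k)}2 .
\]
Thus $\pi(I_k)\le2\pi(P_g)+h$.
\end{proof}

\begin{lemma}[Posterior odds]\label{lem:post}
Let $n\ge0$.
\begin{enumerate}
\item[\textup{(a)}] Update the uniform prior with $n$ independent $\mathrm{Bernoulli}(u)$ bits, where $u\in[0,1]$. For $a>0$, the posterior mass $p$ of $[u-a,u+a]$ satisfies $\E[1/p-1]\le(3/a)\,e^{-8na^2/9}$.
\item[\textup{(b)}] If $\eta\le1$, then $\E\rho_s(n)\le(4/\eta)^{|s|}e^{-n\eta^2/2}$.
\item[\textup{(c)}] If $\delta_s\le1$, then $\E q_s(n)\le16\,\delta_s^{-2}e^{-n\delta_s^2/2}$.
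\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $j$ bits equal one, the posterior density on $[0,1]$ is proportional to $L(x)=x^j(1-x)^{n-j}$. With all integrals restricted to $[0,1]$,
\[
\frac1p-1=\int_{|x-u|>a}\frac{L(x)}{Z}\,dx,\qquad Z=\int_{|y-u|\le a}L(y)\,dy .
\]
Fix $x\in[0,1]$ with $|x-u|>a$. Let $J\subset(0,1)$ be the interval of points $y$ between $u$ and $x$ with $a/3\le|y-u|\le2a/3$. For $y\in J$ we have $(x-y)(y-u)\ge2a^2/9$ and $y(1-y)\le1/4$, so \eqref{eq:lr} gives $\E[L(x)/L(y)]\le e^{-8na^2/9}$. By Cauchy--Schwarz, $|J|^2\le\int_JL\cdot\int_J1/L\le Z\int_J1/L$. Therefore
\[
\E\,\frac{L(x)}Z\le\frac1{|J|^2}\int_J\E\,\frac{L(x)}{L(y)}\,dy\le\frac3a\,e^{-8na^2/9}.
\]
Integrating over $x$ proves (a).

(b) Put $w=e^{-n\eta^2/2}\le1$. The variable $1/p_s(n)$ is a product of $|s|$ independent factors, each with mean at most $1+3w/\eta$ by (a). Expanding the power,
\[
\E\rho_s(n)\le(1+3w/\eta)^{|s|}-1\le w\,(1+3/\eta)^{|s|}\le w\,(4/\eta)^{|s|}.
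\]

(c) Draw $\theta_s$ from the posterior, and let $\phi$ be the fraction of arms $i\in s$ with $|\theta_i-\mu_i|>3\delta_s/4$. Since $1-p\le1/p-1$, part (a) with $a=3\delta_s/4$ gives $\E\phi\le(4/\delta_s)e^{-n\delta_s^2/2}$. The average error over $s$ is at most $3\delta_s/4+\phi$, so $s$ can be far only if $\phi\ge\delta_s/4$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Summing over plays]\label{lem:count}
Let $z(n)\ge0$ be a function of the first $n$ bits of each arm of a unit $s$. Suppose that $\E z(n)\le Ae^{-n\alpha^2/2}$ for all $n\ge0$, where $A\ge1$ and $0<\alpha\le1$. Then $z_t=z(N_{t,s})$ satisfies, for every $\lambda\ge1$,
\[
\E\sum_tz_t\,\pi_t(P_s)\le\frac{3A}{\alpha^2},\qquad
\E\sum_t\min\{1,\lambda z_t\}\,\pi_t(P_s)\le1+\frac2{\alpha^2}\log(e\lambda A).
\]
\end{lemma}

\begin{proof}
The past determines $z_t$, so we may replace $\pi_t(P_s)$ by $\one{s\in S_t}$ inside the expectations. Among the rounds in which $s$ is played, $N_{t,s}$ takes each value at most once. The two expectations are therefore at most
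\[
\sum_{n\ge0}Ae^{-n\alpha^2/2}\qquad\text{and}\qquad\sum_{n\ge0}\min\{1,\lambda Ae^{-n\alpha^2/2}\}.
\]
Each series is at most its first term plus the corresponding integral over $[0,\infty)$. This gives $A+2A/\alpha^2\le3A/\alpha^2$ and $1+2\alpha^{-2}(\log(\lambda A)+1)$, respectively.
\end{proof}

\end{document}
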